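\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathcal{K}_{\gamma}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Note on Sharp Thresholds for Flexible Load Balancing\\ in the Many-Server Heavy-Traffic Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we determine when the exponential heavy-traffic limit holds for the flexible class $\Pi_1$ of load balancing schemes. The system is time-slotted and has $N$ servers, with bounded service and with rates bounded away from zero. The $O(N)$ arrivals of a slot all join one queue, and the spare capacity is $N^{1-\alpha}$ with $\alpha>1$. Zhou and Shroff stated the limit for $\alpha>4$ when the variances grow linearly in $N$, and for $\alpha>3$ when they grow quadratically. We show the following. (i) For a fixed cone and a dispatching preference $\delta=\Theta(1/N)$, which is the largest possible order, the limit holds throughout the class if and only if $\alpha>3$ and $\alpha>2$, respectively. For $\delta=\Theta(N^{-\beta})$ the thresholds are $2+\beta$ and $1+\beta$. (ii) Above these thresholds we find the exact order of the worst-case Wasserstein error. For equal service rates we also find its leading constant, and a shifted exponential limit for a worst-case scheme at the threshold. (iii) For equal service rates, a scheme with fixed monotone rank probabilities at total variation distance $\Theta(N^{-\beta})$ from random routing has thresholds $2+\beta$ and $1+\beta$. In particular, the thresholds of Power-of-$d$ with fixed $d\ge2$ are $2$ and $1$.
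\end{abstract}

\section{Introduction}
Large data centers run many servers close to full utilization, so it is natural to study load balancing when size and load grow together. In this note, a dispatcher sends the arrivals of each time-slot to one of $N$ queues, and the total service rate exceeds the arrival rate by $N^{1-\alpha}$. We ask for which $\alpha$ the sum queue length has the same exponential limit as a single pooled queue, and how the answer depends on the policy.

Most previous works consider continuous-time models, in which jobs are routed one at a time. The range $\alpha<1$ is studied in~\cite{eg,braverman,liu1,liu2}, and $\alpha=1$ in~\cite{gupta,you}. For Join-Shortest-Queue (JSQ), the exponential limit was proved for $\alpha>2$ in~\cite{hm22} and then for all $\alpha>1$ in~\cite{jhm}. Policies with a weak preference for short queues lead to rank-based diffusions~\cite{bbe,bbl}. For growing $N$, \cite{bbl} obtains stationary asymptotics for a modified system that pauses tied queues.

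Less is known for the time-slotted model, where one decision moves order $N$ jobs. Hurtado-Lange and Maguluri~\cite{hm20} proved the exponential limit for JSQ when $\alpha>4$. The closest work is that of Zhou and Shroff~\cite{zs}, who consider the class $\Pi_1$ of~\cite{zts}. A scheme in this class is arbitrary inside a cone, and outside it favors short queues by a margin $\delta$. Their Theorem~1 gives, for any $r\ge2$, a Wasserstein error $O(N^{4-\alpha+(\alpha-1)/r})$ under linear growth of the variances and $O(N^{3-\alpha+(\alpha-1)/r})$ under quadratic growth. We are not aware of a later published improvement of these many-server bounds for the class. Our contributions are as follows.

First, we obtain the exact thresholds and rates for $\Pi_1$ (Theorem~\ref{thm:1}), assuming bounded service, rates bounded away from zero and batches of size $O(N)$. The margin $\delta$ can never exceed $1/N$. For a fixed cone and $\delta=\Theta(1/N)$, the worst-case errors under the two scalings are $\Theta(N^{3-\alpha})$ and $\Theta(N^{2-\alpha})$. Thus both thresholds of~\cite{zs} drop by one, and they cannot drop further. Smaller margins are covered as well. For equal service rates, our upper and lower bounds have the same leading constant.

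Second, we obtain thresholds for individual schemes when the service rates are equal (Theorem~\ref{thm:2}). If the probability of joining the $n$th shortest queue is fixed and non-increasing in $n$, then the threshold is determined by the distance of the scheme from random routing. For Power-of-$d$ with fixed $d\ge2$, the two errors are $\Theta(N^{2-\alpha}\log N)$ and $\Theta(N^{1-\alpha}\log N)$.

As in~\cite{zs,zs-stein}, Stein's method reduces the problem to the cross term between queue length and unused service, familiar from the drift method~\cite{es}. The new part is the estimate of this term. We control the shortest queue directly, an idea that we take from the exponential potentials of~\cite{ptw,jhm}. Those potentials are sums over queues. Ours exponentiates the total shortfall of all queues below a level and then integrates over the level. This captures the effect of a preference that acts only on the two extreme queues, and it retains the exact constant.

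\section{System model and preliminaries}
\label{sec:model}
There are $N\ge2$ servers with infinite buffers. In time-slot $t$, a batch of $A_\Sigma(t)\in\{0,\dots,A_{\max}\}$ tasks arrives, and server $n$ can complete $S_n(t)\in\{0,\dots,S_{\max}\}$ tasks. The batches and the service vectors are independent i.i.d.\ sequences. As in~\cite{zts,hm20}, the whole batch joins one queue $I(t)$. It is drawn from a distribution that depends only on $\Q(t)$, independently of the current batch and services. Thus
\[
Q_n(t+1)=Q_n(t)+A_\Sigma(t)\ind{I(t)=n}-S_n(t)+U_n(t),
\]
where the unused service $U_n(t)$ is the least non-negative amount that makes the right side non-negative. We write $S_\Sigma=\sum_nS_n$, $U_\Sigma=\sum_nU_n$ and
\[
\lambda=\E A_\Sigma,\quad m_2=\E A_\Sigma^2,\quad \mu_n=\E S_n,\quad \mu_\Sigma=\textstyle\sum_n\mu_n,\quad \sigma_\Sigma^2=\mathrm{Var}(A_\Sigma),\quad \nu_\Sigma^2=\mathrm{Var}(S_\Sigma).
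\]
Throughout, $\alpha>1$ is fixed and
\[
\epsilon:=\mu_\Sigma-\lambda=N^{1-\alpha},\qquad A_{\max}=O(N),\qquad \mu_n\ge\mu_{\min}>0,
\]
with $S_{\max}$ and $\mu_{\min}$ independent of $N$. Hence $\lambda=\Theta(N)$ and $m_2=\Theta(N^2)$. Let $p_n=\mu_n/\mu_\Sigma$, $\kappa_+=N\max_np_n$ and $\kappa_-=N\min_np_n$. Both $\kappa_\pm$ are $\Theta(1)$, and both equal $1$ for equal rates. We put $\omega=N^{-1/4}$. All estimates are for sufficiently large $N$. The positive constants $c,C$ may change from line to line, and do not depend on $N$ or on the scheme.

Let $\overline{\Q}$ have any stationary distribution, let $\overline{\Q}^+$ be the state one slot later, and set $Y=\|\overline{\Q}\|_1$ and $Y^+=\|\overline{\Q}^+\|_1$. Let $Z_N$ be exponential with mean $(\sigma_\Sigma^2+\nu_\Sigma^2)/(2\epsilon)$. We measure errors by $d_W(X,X')=\sup_h|\E h(X)-\E h(X')|$, the supremum being over $1$-Lipschitz functions. The two scalings of~\cite{zs} are as follows.
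\begin{itemize}
\item \emph{Linear scaling:} $\sigma_\Sigma^2=N\sigma_a^2$ and $\nu_\Sigma^2=N\nu_s^2$. We set $\widehat Y=N^{-\alpha}Y$ and $Z=N^{-\alpha}Z_N$, so $Z$ has mean $(\sigma_a^2+\nu_s^2)/2$.
\item \emph{Quadratic scaling:} $\sigma_\Sigma^2=N^2\tilde\sigma_a^2$ and $\nu_\Sigma^2=N^2\tilde\nu_s^2$. We set $\widehat Y=N^{-\alpha-1}Y$ and $Z=N^{-\alpha-1}Z_N$, so $Z$ has mean $(\tilde\sigma_a^2+\tilde\nu_s^2)/2$.
\end{itemize}
We allow the services within a slot to be dependent, which is necessary for $\tilde\nu_s>0$.

In state $x$, order the queues as $x_{(1)}\le\dots\le x_{(N)}$. Let $P_n$ be the probability of choosing the $n$th shortest queue. The dispatching preference $\Delta_n$ is $P_n$ minus the weight $p_j$ of the server $j$ that holds this queue. We work with the cumulative preference
\[
F_k=\Delta_1+\dots+\Delta_k,\qquad F_0=F_N=0.
\]
For any function $\chi$, summation by parts gives
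\begin{equation}\label{eq:abel}
\sum_{n=1}^N\big(\Prob_x(I=n)-p_n\big)\chi(x_n)=-\sum_{k=1}^{N-1}F_k\big[\chi(x_{(k+1)})-\chi(x_{(k)})\big].
\end{equation}
Our drift estimates use $F_k$ only through~\eqref{eq:abel}, so the rule for breaking ties is immaterial.

For $\gamma\in(0,1]$, the cone $\K$ is generated by the $N$ vectors that have one entry equal to $1$ and all others equal to $\gamma$. Define
\[
\tau=\frac{N\gamma}{1+(N-1)\gamma}\in[\gamma,1],\qquad y_n(x)=x_n-\tau x_{\rm av},\qquad x_{\rm av}=\frac1N\sum_nx_n .
\]
If $x$ is a combination of the generators with weights $w_n$, then $y_n(x)=(1-\gamma)w_n$. The generators form a basis when $\gamma<1$. Hence a state $x$ lies in $\K$ if and only if $\min_ny_n(x)\ge0$, and this is also clear when $\gamma=1$. In every state, $\sum_ny_n(x)\ge0$.

Finally, write $\LL V(x)=\E_xV(\Q(1))-V(x)$. We use the following standard \emph{drift bound} (see, e.g.,~\cite{gz}). If $V,g\ge0$ and $\LL V\le-g+K$ for a constant $K$, then $\E g(\overline{\Q})\le K$ for every stationary distribution. If, in addition, $g$ has finite sublevel sets, then a stationary distribution exists. For example, suppose that $F_k\ge0$ for all $k$ and all states. Then~\eqref{eq:abel} gives $\LL\|x\|_2^2\le-2\epsilon\sum_np_nx_n+K$ for some $K$ depending on $N$. Such a scheme therefore has a stationary distribution, and $\E Y<\infty$, for every $\alpha>1$.

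\section{Main Results}
We begin with three lemmas. If $\E Y<\infty$, stationarity gives $\E U_\Sigma=\epsilon$, and we define a random variable $Y^*$ by
\[
\E g(Y^*)=\epsilon^{-1}\E\big[U_\Sigma\,g(Y^+)\big].
\]
It is the sum queue length seen by a typical unit of unused service. Since $U_\Sigma\le NS_{\max}$,
\begin{equation}\label{eq:transfer}
\Prob(Y^*<v)\le\frac{NS_{\max}}{\epsilon}\,\Prob(Y<v)\qquad\text{for all }v.
\end{equation}
The first lemma is a two-sided and shifted form of the Stein bounds in~\cite{zs,zs-stein}; see also~\cite{gw}.

\begin{lemma}\label{lem:1}
If $\E Y<\infty$, then $|d_W(Y,Z_N)-\E Y^*|\le CN$. Moreover, for every $B\ge0$,
\[
d_W(Y,B+Z_N)\le\E|Y^*-B|+CN.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

The next two lemmas bound $Y^*$ from above and, through~\eqref{eq:transfer}, from below. The parameters $\gamma$, $\delta$ and $f$ may depend on $N$. Set
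\[
B_N=\frac{Nm_2}{4\lambda\delta}=\Theta\Big(\frac{N^2}{\delta}\Big),\qquad r_N=N^{-1/4}\log N+\frac{\epsilon}{N\delta}.
\]

\begin{lemma}\label{lem:2}
In each of the following cases, a stationary distribution exists and $\E Y<\infty$.
\begin{enumerate}
\item[(a)] Suppose that $F_k\ge\delta$ for $1\le k<N$ in every state outside $\K$, where $0<\delta\le1/N$ and $\epsilon=o(N\delta)$. Then $\E(\tau Y^*-\kappa_+B_N)_+\le Cr_NB_N$.
\item[(b)] Suppose that $F_k\ge f\frac kN(1-\frac kN)$ for all $k$ in every state outside $\K$, where $0<f\le1$ and $\epsilon=o(f)$. Then $\tau\E Y^*\le CN^2\log N/f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both cases follow from one drift inequality. See Appendix~\ref{app:2}.
\end{proof}

\begin{lemma}\label{lem:3}
Suppose that $F_k\le f$ for all $k$ and all states, where $0\le f\le1$. Let $\Lambda=\lambda f+\epsilon$. Then every stationary distribution satisfies
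\begin{align}
\Prob\Big(Y<(1-C\omega)\frac{\kappa_-Nm_2}{4\Lambda}-CN^2\Big)&\le\frac{\epsilon}{N^2},\label{eq:low1}\\
\Prob\big(Y<cN^3/\Lambda\big)&\le\frac{\epsilon}{N^2}.\label{eq:low2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

We now apply the lemmas to the class of~\cite{zts,zs}, with its parameters made explicit.

\begin{definition}[Flexible class]
A scheme belongs to $\Pi_1(\gamma,\delta)$ if, in every state outside $\K$,
\begin{enumerate}
\item for some $k\in\{2,\dots,N\}$, we have $\Delta_n\ge0$ for $n<k$ and $\Delta_n\le0$ for $n\ge k$;
\item $\Delta_1\ge\delta$ and $\Delta_N\le-\delta$.
\end{enumerate}
We write $\pi_\delta$ for the scheme with $\Delta=(\delta,0,\dots,0,-\delta)$ in every state.
\end{definition}

\begin{remark}
The class is non-empty exactly when $\delta\le\min_np_n$, so necessarily $\delta\le1/N$. Indeed, a state in which only a slowest server has work lies outside $\K$, and there $\Delta_N\ge-\min_np_n$. Conversely, $\pi_\delta$ is well defined and belongs to the class for every such $\delta$. In particular, our assumption $\mu_n\ge\mu_{\min}$ is automatic when $\delta=\Theta(1/N)$ and $\mu_\Sigma=\Theta(N)$.

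The proof in~\cite{zs} has a factor $1/(\gamma\delta)$, which is treated there as a constant. For $\delta=\Theta(1/N)$, the theorem below improves the rates stated in~\cite{zs} by more than a factor $N$. If the factor $1/(\gamma\delta)$ is retained, the improvement is more than $N^2$.
\end{remark}

\begin{theorem}\label{thm:1}
Consider the model of Section~\ref{sec:model}, with $\gamma\in(0,1]$ and $0<\delta\le\min_np_n$.
\begin{enumerate}
\item If $\epsilon=o(N\delta)$, then every scheme in $\Pi_1(\gamma,\delta)$ has a stationary distribution for large $N$, and
\[
(1-Cr_N)\,\kappa_-B_N\ \le\ \sup_{\Pi_1(\gamma,\delta)}d_W(Y,Z_N)\ \le\ (1+Cr_N)\,\frac{\kappa_+B_N}{\tau}.
\]
The lower bound holds under $\pi_\delta$. In particular, if the service rates are equal and $N\gamma\to\infty$, then
\[
\sup_{\Pi_1(\gamma,\delta)}d_W(Y,Z_N)=(1+o(1))\,\frac{N\,\E A_\Sigma^2}{4\lambda\delta}.
\]
\item If $\epsilon=o(N\delta)$ and the service rates are equal, then $d_W(Y,B_N+Z_N)\le Cr_NB_N$ under $\pi_\delta$.
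\item Let $\gamma=\Omega(1/N)$ and $\delta=\Theta(N^{-\beta})$ with $\beta\ge1$. Put $\alpha_c=2+\beta$ under linear scaling and $\alpha_c=1+\beta$ under quadratic scaling. If $\alpha>\alpha_c$, then
\[
\sup_{\Pi_1(\gamma,\delta)}d_W(\widehat Y,Z)=\Theta(N^{\alpha_c-\alpha}).
\]
If $1<\alpha\le\alpha_c$, then under $\pi_\delta$ the variable $\widehat Y$ does not converge to $Z$ in distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
Outside $\K$, the sequence $F_k$ is first non-decreasing and then non-increasing. Hence $F_k\ge\min(F_1,F_{N-1})\ge\delta$ for $1\le k<N$. Lemmas~\ref{lem:1} and~\ref{lem:2}(a) give the existence claim and the upper bound in part~1.

Under $\pi_\delta$ we have $F_k=\delta$ for $1\le k<N$. Apply~\eqref{eq:low1} with $f=\delta$. Here $\Lambda=\lambda\delta(1+O(r_N))$ and $N^2=O(B_N/N)$, so~\eqref{eq:transfer} yields
\[
\Prob\big(Y^*<(1-Cr_N)\kappa_-B_N\big)\le S_{\max}/N.
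\]
Therefore
\begin{equation}\label{eq:minus}
\E(\kappa_-B_N-Y^*)_+\le Cr_NB_N,
\end{equation}
and Lemma~\ref{lem:1} gives the lower bound. The last claim of part~1 follows from $1/\tau=1+(1-\gamma)/(N\gamma)$.

For part~2, note that $\pi_\delta\in\Pi_1(1,\delta)$, for which $\tau=1$. Lemma~\ref{lem:2}(a) and~\eqref{eq:minus} give $\E|Y^*-B_N|\le Cr_NB_N$. Now use Lemma~\ref{lem:1} with $B=B_N$.

For part~3, let $\alpha>\alpha_c$. Then $\epsilon=o(N\delta)$, $\tau=\Theta(1)$ and $B_N=\Theta(N^{2+\beta})$, so the claim is part~1 after scaling. Next let $\alpha\le\alpha_c$. Under $\pi_\delta$ we have $N^3/\Lambda=\Theta(\min(N^{2+\beta},N^{2+\alpha}))$. Thus~\eqref{eq:low2} gives $\Prob(\widehat Y<v)\to0$ for some fixed $v>0$, whereas $\Prob(Z<v)>0$.
\end{proof}

\begin{remark}
Part~2 identifies the limit at the threshold. Let all rates equal a fixed $\mu$, let $N^\beta\delta\to\delta_0>0$, and let $\alpha=\alpha_c$. Under $\pi_\delta$, the variable $\widehat Y$ converges in $d_W$ to $Z+\mu/(4\delta_0)$ under linear scaling. Under quadratic scaling, it converges to $Z+(\mu^2+\tilde\sigma_a^2)/(4\mu\delta_0)$.

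The value of $B_N$ can be guessed from the exponential gap laws of rank-based diffusions~\cite{pp,bbe}. They suggest a mean gap of $m_2/(2N\lambda\delta)$ between consecutive queues, and hence about $B_N$ tasks in the system when the shortest queue is empty. This is only a heuristic, and our proofs do not use it. When $\delta=\Theta(1/N)$, a single batch is of the same order as this gap.
\end{remark}

Many familiar schemes do better than the worst case. Call a scheme \emph{monotone} if its rank probabilities $P_1\ge\dots\ge P_N$ do not depend on the state. Examples are Power-of-$d$, which chooses the shortest of $d$ uniformly sampled queues, and its mixtures with uniform routing.

\begin{theorem}\label{thm:2}
Consider the model of Section~\ref{sec:model} with equal service rates, and a monotone scheme with $f=\frac12\sum_n|P_n-1/N|>0$.
\begin{enumerate}
\item If $\epsilon=o(f)$, then $cN^2/f\le d_W(Y,Z_N)\le CN^2\log N/f$.
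\item Let $f=\Theta(N^{-\beta})$ with $\beta\ge0$. Under linear scaling, $\widehat Y$ converges to $Z$ if and only if $\alpha>2+\beta$. Under quadratic scaling, it does so if and only if $\alpha>1+\beta$. This holds both for convergence in distribution and for convergence in $d_W$.
\item For Power-of-$d$ with fixed $d\ge2$, we have $d_W(Y,Z_N)=\Theta(N^2\log N)$ for every $\alpha>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sequence $F_k$ is concave, vanishes at $0$ and $N$, and has maximum $f$. Hence
\[
f\,\tfrac kN\big(1-\tfrac kN\big)\le F_k\le f.
\]
Part~1 now follows from Lemmas~\ref{lem:1} and~\ref{lem:2}(b) with $\gamma=1$, together with~\eqref{eq:low2} and~\eqref{eq:transfer}. In part~2, sufficiency follows from part~1, because $\alpha>1+\beta$ implies $\epsilon=o(f)$. Necessity follows from~\eqref{eq:low2}, exactly as in Theorem~\ref{thm:1}.

For Power-of-$d$, we have $F_k\ge1-(1-k/N)^2-k/N$. So $f=\Theta(1)$, and part~1 gives the upper bound in part~3. For the lower bound, let
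\[
t_0=\Big\lfloor\frac{N\log N}{4d}\Big\rfloor,\qquad K=\frac{N\mu_{\min}t_0}{8},\qquad q=\Prob(Y\le K).
\]
When $Y\le K$, at least $N/2$ queues have length at most $\mu_{\min}t_0/4$. Any given server goes unsampled for the next $t_0$ slots with probability at least $(1-d/N)^{t_0}\ge N^{-1/2}$, independently of the initial state and the services. On that event, its unused service is at least its offered service minus its initial length. The expected total unused service in $t_0$ slots is $\epsilon t_0$, so
\[
\epsilon t_0\ge q\cdot\frac N2\cdot N^{-1/2}\cdot\frac34\mu_{\min}t_0 .
\]
Thus $q\le C\epsilon N^{-1/2}$.

Let $X=A_\Sigma-S_\Sigma$ and $\Phi(v)=(v-K/2)_+^2$. The function $\Phi$ is convex and non-decreasing, $Y^+\ge Y+X$, and $|X|\le K/2$. Hence
\[
\Phi(Y^+)-\Phi(Y)\ge2(Y-K/2)_+X+X^2\ind{Y>K}.
\]
The left side has mean zero, by the truncation argument in Appendix~\ref{app:1}. It follows that $\E(Y-K/2)_+\ge(1-q)\E Z_N$, and therefore $\E Y\ge(1-q)(\E Z_N+K/2)$. Since $q\,\E Z_N=O(N^{3/2})$, we obtain $d_W(Y,Z_N)\ge\E Y-\E Z_N\ge(1-o(1))K/2$.
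\end{proof}

\section{Conclusion}
For the class $\Pi_1$ with a fixed cone and $\epsilon=o(N\delta)$, the worst-case error of the exponential approximation is of order $N^2/\delta$. Together with the lower tail bound of Lemma~\ref{lem:3}, this yields the exact many-server thresholds under both variance scalings. The same estimates give the thresholds of monotone schemes with equal rates. We have not determined the leading constant for unequal rates or for $\gamma=O(1/N)$. For a general monotone scheme, our bounds differ by a factor $\log N$.

\section*{Appendix}
\appendix
We abbreviate $A=A_\Sigma$. Given the current state $x$, we write $z_n=x_n+A\ind{I=n}-S_n$, so that the next state is $x^+=z+U$. Note that $U_n>0$ implies $x_n^+=0$.

\section{Proof of Lemma~\ref{lem:1}}\label{app:1}
\begin{proof}
Let $X=A-S_\Sigma$. It is independent of $Y$, with $|X|\le CN$ and $\E X=-\epsilon$, and $Y^+=Y+X+U_\Sigma$. Let $Z'$ be exponential with mean $m=\E X^2/(2\epsilon)$. Then $d_W(Z',Z_N)=\epsilon/2$, so we may replace $Z_N$ by $Z'$.

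For a $1$-Lipschitz function $h$, put $g(v)=\E h(v+Z')-\E h(B+Z')$ for $v\in\mathbb R$. Then $g$ is $1$-Lipschitz, $g(B)=0$, and
\[
g(v)-mg'(v)=h(v)-\E h(B+Z').
\]
In particular, $g'$ is $(2/m)$-Lipschitz.

Let $\Phi$ be an antiderivative of $g$. The difference $\Phi(Y^+)-\Phi(Y)$ is integrable, since $\E Y<\infty$ and $Y^+-Y$ is bounded. If $\Phi$ is truncated at the values $\pm M$, the difference has mean zero by stationarity, and its absolute value does not increase. Letting $M\to\infty$ gives $\E[\Phi(Y^+)-\Phi(Y)]=0$.

We have $\E|X|^3/m\le CN\epsilon$ and $\E U_\Sigma^2\le CN\epsilon$. Taylor expansion therefore gives
\begin{align*}
\E[\Phi(Y+X)-\Phi(Y)]&=-\epsilon\,\E[g(Y)-mg'(Y)]+O(N\epsilon),\\
\E[\Phi(Y^+)-\Phi(Y^+-U_\Sigma)]&=\epsilon\,\E g(Y^*)+O(N\epsilon).
\end{align*}
Adding the two lines and dividing by $\epsilon$, we obtain
\[
\E h(Y)-\E h(B+Z')=\E g(Y^*)+O(N),
\]
uniformly in $h$ and $B$. The upper bounds follow from $|g(v)|\le|v-B|$. For the lower bound, take $B=0$ and $h(v)=v$, so that $g(v)=v$.
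\end{proof}

\section{Proof of Lemma~\ref{lem:2}}\label{app:2}
\begin{proof}
Write $y_n=y_n(x)$, with minimum $y_{\min}$ and maximum $y_{\max}\ge0$. Then
\begin{equation}\label{eq:xi}
y_n(z)=y_n+A\ind{I=n}-\xi_n,\qquad \xi_n=S_n+\tau(A-S_\Sigma)/N.
\end{equation}
Here $|\xi_n|\le c_0$ for a constant $c_0$, and $\E\xi_n\le\mu_n=(\lambda+\epsilon)p_n$.

\medskip\noindent\emph{Step 1: stability.}
In both cases, $\lambda F_k\ge\epsilon$ for $1\le k<N$ outside $\K$. Consider the convex function
\[
W(x)=\Big(\sum_nx_n\Big)^2+\frac{N^2}{\tau}\sum_n(y_n)_-^2,\qquad v_-=\max(-v,0),
\]
whose gradient is Lipschitz on $\mathbb R^N$. Suppose that $x\ge0$ and $x_n=0$. Then $(y_n)_-=\tau x_{\rm av}$ and $\sum_j(y_j)_-\le(N-1)\tau x_{\rm av}$, so
\[
\partial_nW(x)=2Nx_{\rm av}+\frac{2N^2}{\tau}\Big(-\tau x_{\rm av}+\frac\tau N\sum_j(y_j)_-\Big)\le0.
\]
By convexity, $W(z)\ge W(x^+)-\nabla W(x^+)\cdot U\ge W(x^+)$. Expanding $W(z)$ around $x$ and using~\eqref{eq:xi}, we get
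\[
\LL W(x)\le-2\epsilon\|x\|_1-\frac{2N^2}{\tau}\sum_n(y_n)_-\big[\lambda(\Prob_x(I=n)-p_n)-\epsilon p_n\big]+K,
\]
where $K$ does not depend on $x$. The sum vanishes in $\K$. Outside $\K$, it is at least $(\lambda\min_{1\le k<N}F_k-\epsilon)|y_{\min}|\ge0$, by~\eqref{eq:abel} and $y_{\max}\ge0$. The drift bound gives a stationary distribution and $\E Y<\infty$.

\medskip\noindent\emph{Step 2: the Lyapunov function.}
Let $\theta>0$ satisfy $\eta:=\theta N^2\le1$. Let $\psi\in C^1(\mathbb R)$ satisfy
\begin{equation}\label{eq:psi}
0\le\psi'\le2N,\qquad \psi(u)\ge(N+1)u\quad\text{for }u\ge0.
\end{equation}
The constants in Steps 2 and 3 do not depend on $\theta$ or $\psi$. Define
\[
H_x(u)=\sum_n(u-y_n(x))_+,\qquad V(x)=\int_{\mathbb R}\big(e^{\theta H_x(u)}-1\big)e^{-\theta\psi(u)}\,du\ \ge0.
\]
For a fixed state $x$, put
\[
k(u)=\#\{n:y_n<u\},\qquad G(u)=e^{\theta(H_x(u)-\psi(u))},\qquad J=\int_{y_{\min}}^\infty G(u)\,du .
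\]
Since $\sum_ny_n\ge0$, we have $H_x(u)\le Nu$ for $u\ge y_{\max}$. If $x\in\K$, the same holds for all $u\ge0$. In these ranges $G(u)\le e^{-\theta u}$. Thus $V$ is finite, and
\begin{equation}\label{eq:tail}
\int_{y_{\max}}^\infty G\le\frac1\theta\quad\text{for every state }x,\qquad J\le\frac1\theta\quad\text{for }x\in\K.
\end{equation}
Almost everywhere, $G'=\theta(k-\psi')G$, so $|G'|\le2\theta NG$. Together with $G(u)=-\int_u^\infty G'$, this gives
\begin{gather}
G(u+v)=(1+O(\eta))G(u)\quad\text{for }|v|=O(N),\qquad G(u)\le2\theta NJ\quad\text{for }u\ge y_{\min},\label{eq:slow}\\
\sum_nG(y_n)=-\int kG'=\theta\int_{y_{\min}}^\infty k(\psi'-k)\,G .\label{eq:parts}
\end{gather}

\medskip\noindent\emph{Step 3: the drift.}
We first show that $H_{x^+}\le H_z$. Fix $u$ and let $w=u+\tau x^+_{\rm av}$. If $w\le0$, then $H_{x^+}(u)=0$. Otherwise, the set $\{n:x_n^+<w\}$ contains every $n$ with $U_n>0$, and so
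\[
H_z(u)\ge\sum_{n:\,x_n^+<w}\big(w-x_n^++U_n-\tau U_\Sigma/N\big)\ge H_{x^+}(u).
\]

The function $\zeta=H_z-H_x$ satisfies $|\zeta|\le CN$ and vanishes below $y_{\min}-c_0$. By~\eqref{eq:slow}, on $[y_{\min}-c_0,\infty)$ the function $G$ is at most $C\theta NJ$ and has integral at most $CJ$. Hence
\begin{equation}\label{eq:lin}
V(x^+)-V(x)\le\int G\,(e^{\theta\zeta}-1)\le\theta\int G\zeta+C\theta\eta J .
\end{equation}
The right side is at most $C\theta NJ$. By~\eqref{eq:tail}, whatever the scheme does in the cone,
\begin{equation}\label{eq:inside}
\LL V(x)\le CN\qquad\text{for }x\in\K.
\end{equation}

Now let $x\notin\K$. With $G$ held fixed, set $\phi(v)=\int G(u)(u-v)_+\,du$. Then $\phi''=G$, $-J\le\phi'(y_n)\le0$, and $\int G\zeta=\sum_n[\phi(y_n(z))-\phi(y_n)]$. By~\eqref{eq:xi},
\[
\int G\zeta=\phi(y_I+A)-\phi(y_I)-\sum_n\xi_n\phi'(y_n)+O(\eta J).
\]
Indeed, each $n\ne I$ contributes a Taylor error $O(\theta NJ)$. Replacing $\phi(y_I+A-\xi_I)-\phi(y_I+A)$ by $-\xi_I\phi'(y_I)$ costs $O(N\cdot\theta NJ)$.

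Let $\chi(v)=\E[\phi(v+A)-\phi(v)]$. By~\eqref{eq:slow},
\[
\chi'(v)\ge(1-C\eta)\lambda G(v),\qquad \chi(v)\le\lambda\phi'(v)+(1+C\eta)\frac{m_2}{2}G(v).
\]
Moreover, \eqref{eq:abel} gives
\[
\E_x\chi(y_I)=\sum_np_n\chi(y_n)-\int F_{k(u)}\chi'(u)\,du,
\]
where $F_{k(u)}\ge0$. The terms involving $\phi'$ add up to at most $\sum_n(\mu_n-\lambda p_n)|\phi'(y_n)|\le\epsilon J$. Put $D=\kappa_+m_2/(2N)=\Theta(N)$. Taking expectations in~\eqref{eq:lin}, we conclude that for $x\notin\K$,
\begin{equation}\label{eq:drift}
\frac{\LL V(x)}{\theta}\le(1+C\eta)D\sum_nG(y_n)-(1-C\eta)\lambda\int F_{k(u)}G(u)\,du+(\epsilon+C\eta)J .
\end{equation}

\medskip\noindent\emph{Step 4: parameters for case (a).}
Take $\theta=\omega\delta/N$, so that $\eta=\omega N\delta\le\omega$. For $\rho\in(0,1/2]$ to be chosen, let
\[
s=\sqrt N,\qquad \ell=\frac{DN}{2(1-\rho)\lambda\delta},\qquad b(u)=\min\Big\{N,\frac{N(u+\ell)_+}{2\ell}\Big\},\qquad \psi(u)=s(u+\ell)+\int_{-\infty}^ub .
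\]
Since $(u+\ell)^2\ge4u\ell$, we have $\int_{-\infty}^ub\ge Nu$. So~\eqref{eq:psi} holds. Add to~\eqref{eq:parts} the identity $0=b(y_{\min})G(y_{\min})+\int_{y_{\min}}^\infty(bG)'$. As $\psi'=s+b$, the result is
\begin{align*}
\sum_nG(y_n)&=\int_{y_{\min}}^\infty\Big[b'+\theta(k-b)\big(s-(k-b)\big)\Big]G+b(y_{\min})G(y_{\min})\\
&\le\Big(\frac{N}{2\ell}+\frac{\theta s^2}{4}\Big)J+N .
\end{align*}
For the boundary term, we used $G(y_{\min})=e^{-\theta\psi(y_{\min})}$ and the fact that $\psi\ge0$ wherever $b>0$.

By~\eqref{eq:tail}, $\int F_kG\ge\delta(J-1/\theta)$. Also $DN/(2\ell)=(1-\rho)\lambda\delta$, while $D\theta s^2$ and $\eta$ are both $O(\omega\lambda\delta)$. Thus~\eqref{eq:drift} becomes
\[
\LL V(x)\le\Big(-\rho+C_1\omega+\frac{\epsilon}{\lambda\delta}\Big)\lambda\delta\,\theta J+C,
\]
with $C_1$ independent of $\rho$. Choose $\rho=(C_1+1)\omega+\epsilon/(\lambda\delta)=O(r_N)$, which tends to zero. In view of~\eqref{eq:tail} and~\eqref{eq:inside},
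\begin{equation}\label{eq:final}
\LL V(x)\le-a\,\theta J+CN\qquad\text{in every state},
\end{equation}
with $a=\omega\lambda\delta$.

\medskip\noindent\emph{Step 5: parameters for case (b).}
Take $\theta=c_1f/N^2$ for a small constant $c_1$, and take $s=N+1$, $\ell=0$, $\psi(u)=su$. For $1\le k<N$ we have $k(N+1-k)\le2k(N-k)\le2N^2F_k/f$ and $F_k\ge f/(2N)$. So~\eqref{eq:parts} and~\eqref{eq:tail} give
\[
\sum_nG(y_n)\le2c_1\int F_kG+N,\qquad \int F_kG\ge\frac{f}{2N}\Big(J-\frac1\theta\Big).
\]
Since $D=O(\lambda)$, for small $c_1$ the total coefficient of $\int F_kG$ in~\eqref{eq:drift} is at most $-\lambda/2$. Hence, outside $\K$,
\[
\LL V(x)\le\Big(-\frac{\lambda f}{4N}+\epsilon+Cc_1f\Big)\theta J+C .
\]
Recall that $\epsilon=o(f)$. After decreasing $c_1$ if necessary, we again obtain~\eqref{eq:final}, now with $a=\lambda f/(8N)$.

\medskip\noindent\emph{Step 6: the bound on $Y^*$.}
In both cases $a\ge\omega\epsilon$, which is a fixed power of $N$. The drift bound applied to~\eqref{eq:final}, together with~\eqref{eq:slow}, gives in stationarity
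\[
\E e^{-\theta\psi(y_{\min})}\le2N\,\E[\theta J]\le N^{C}.
\]
When $U_\Sigma>0$, some queue of $\overline{\Q}^+$ is empty, so $y_{\min}(\overline{\Q}^+)=-\tau Y^+/N$. Furthermore, $U_\Sigma/\epsilon\le S_{\max}N^\alpha$, and $\psi(u)=s(u+\ell)$ for $u\le-\ell$. Therefore
\[
\E\exp\big(\theta s\,(\tau Y^*/N-\ell)_+\big)\le N^{C}.
\]
By Jensen's inequality,
\[
\E(\tau Y^*-N\ell)_+\le\frac{CN\log N}{\theta s}.
\]
In case (a), $N\ell=\kappa_+B_N/(1-\rho)$ and the right side is $O(\omega B_N\log N)$. In case (b), $\ell=0$ and the right side is $O(N^2\log N/f)$. This proves both claims.
\end{proof}

\section{Proof of Lemma~\ref{lem:3}}\label{app:3}
\begin{proof}
Let $T_x(u)=\sum_n(x_n-u)_+$ and $A'=(A-S_{\max})_+$. Then $\E A'^2=(1-O(1/N))m_2$. For $a\ge0$, write
\[
R_ag(u)=g(u-a)-g(u)+ag'(u),
\]
where $g'$ is the right derivative. Direct substitution gives $R_aT_x(u)=\sum_{n:\,x_n\le u}(x_n+a-u)_+$.

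\medskip\noindent\emph{Step 1: the drift at one level.}
For $u\ge0$,
\[
\zeta(u):=T_{x^+}(u)-T_x(u)=\sum_n\big[(z_n-u)_+-(x_n-u)_+\big],\qquad |\zeta(u)|\le CN.
\]
The $n$th term is at least $z_n-x_n$ if $x_n>u$. It is at least $\ind{I=n}(x_n+A'-u)_+$ if $x_n\le u$. Define $\chi(v)=\lambda$ for $v>u$, and $\chi(v)=\E(v+A'-u)_+$ for $v\le u$. This function is non-decreasing with values in $[0,\lambda]$. By~\eqref{eq:abel} and $F_k\le f$,
\begin{equation}\label{eq:level}
\E_x\zeta(u)\ge\sum_np_n\chi(x_n)-\lambda f-\sum_{n:\,x_n>u}\mu_n\ge-\Lambda+\frac{\kappa_-}{N}\,\E R_{A'}T_x(u).
\end{equation}

\medskip\noindent\emph{Step 2: integration over levels.}
Let $\theta=\omega\Lambda/N^2=O(\omega/N)$. For $L\ge A_{\max}+1$, put
\[
\ell=L-A_{\max},\quad \psi(u)=\frac{N(\ell-u)^2}{2L},\quad h=\theta(\psi-T_x),\quad G=e^h,\quad V(x)=\int_0^\ell G(u)\,du .
\]
On $[-A_{\max},0)$ we have $T_x'=-N\le\psi'$, so $G\le G(0)$ there. Also $G(\ell)\le1$. The inequality $v\le e^v-1$ gives $G\,R_ah\le R_aG$. Hence, for $0\le a\le A_{\max}$,
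\[
\int_0^\ell G\,R_ah\le\int_{-a}^0G-\int_{\ell-a}^\ell G+a\big(G(\ell)-G(0)\big)\le a .
\]
Since $R_a\psi=Na^2/(2L)$, this says that
\[
\theta\int_0^\ell G\,R_aT_x\ge\theta\frac{Na^2}{2L}V(x)-a .
\]
We combine it with~\eqref{eq:level} and with $e^{-\theta\zeta}-1\le-\theta\zeta+C_2\theta^2N^2$, where $C_2$ does not depend on $L$. The result is
\[
\LL V(x)\le\theta V(x)\Big[(1+C_2\omega)\Lambda-\frac{\kappa_-\E A'^2}{2L}\Big]+C .
\]

\medskip\noindent\emph{Step 3: proof of~\eqref{eq:low1}.}
Choose
\[
L=\frac{\kappa_-\E A'^2}{2\Lambda\,(1+(C_2+1)\omega)} .
\]
If $L<A_{\max}+1$, then $Nm_2/\Lambda=O(N^2)$, and~\eqref{eq:low1} is trivial for a large enough $C$. Otherwise, $\LL V\le-\omega\Lambda\theta V+C$. As $\Lambda\ge\epsilon$, the drift bound gives $\E V(\overline{\Q})\le N^C$.

On $[0,1]$ we have $|h'|\le\theta N\le C$, so $V(x)\ge cG(0)$. Since $T_x(0)=\|x\|_1$, it follows that $\E e^{\theta(\psi(0)-Y)}\le N^C$. By Markov's inequality, for a large enough constant $C_3$,
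\[
\Prob\big(Y<\psi(0)-C_3\theta^{-1}\log N\big)\le\epsilon/N^2 .
\]
Finally,
\[
\psi(0)\ge\frac{NL}{2}-NA_{\max},\qquad \frac{NL}{2}=(1-O(\omega))\frac{\kappa_-Nm_2}{4\Lambda},\qquad \frac{\log N}{\theta}=O\Big(\frac{\omega N^3}{\Lambda}\Big).
\]
These three estimates give~\eqref{eq:low1}.

\medskip\noindent\emph{Step 4: proof of~\eqref{eq:low2}.}
If $\Lambda\le c_2N$ for a small enough constant $c_2$, then~\eqref{eq:low2} follows from~\eqref{eq:low1}. Otherwise $N^3/\Lambda=O(N^2)$, and it suffices to show that $\Prob(Y<cN^2)\le e^{-cN}$.

Consider $j=\lfloor\lambda/(4S_{\max})\rfloor=\Theta(N)$ consecutive slots of the stationary system. At most $j$ queues receive a batch. During these slots, they complete at most $j^2S_{\max}\le j\lambda/4$ tasks in total. By Hoeffding's inequality, at least $j\lambda/2$ tasks arrive, except with probability at most $\exp(-j\lambda^2/(2A_{\max}^2))\le e^{-cN}$. When that many arrive, the final sum queue length is at least $j\lambda/4=\Theta(N^2)$.
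\end{proof}

\end{document}
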